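# A Square-Root Approximation Threshold for Multistage Stochastic Power Generation Scheduling

Claude

*Autonomous unpublished manuscript*

Strong valid inequalities remove most of the root gap of multistage stochastic unit commitment in experiments. We determine, up to logarithmic factors, how small a gap any efficient method can guarantee. We use the scenario-tree model that co-optimizes energy and regulation reserve, charge violations of system-wide constraints at a linear penalty, and normalize the penalty price and the largest capacity to one. With $G$ generators, convexifying each generator separately leaves a gap of $O(\sqrt G)$ per period and system-wide constraint. Our main result is a nearly matching lower bound. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates the optimal cost within $c\sqrt G/\log^4G$, for some constant $c>0$. This holds with three periods, one bus, uncertainty only in the load, and physically identical generators whose convex cost curves have $O(\log G)$ linear segments. For bounded ramping and minimum-up/-down times, error $\varepsilon$ per generator, period, and constraint is achievable in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial. Under the exponential time hypothesis, this exponent is optimal up to logarithmic factors. Without complexity assumptions, we also prove superpolynomial lower bounds for reaching a gap of $G^{1/2-\delta}$ with cost-independent linear formulations, or with variable branching and cuts that each involve few generators or few scenarios.

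*Key words:* power generation scheduling; stochastic optimization; hardness of approximation; convex hull; branch-and-cut

## 1. Introduction

Wind and solar generation make the net load of a power system hard to predict. Operators respond by holding reserves and by revising commitments as information arrives, and multistage stochastic unit commitment (UC) models both responses on a scenario tree. Huang et al. (2021) formulate such a model to co-optimize energy and regulation reserve. They strengthen it with inequalities for one generator across several scenarios and for several generators along one scenario, which together remove around 90% of the root gap in their main experiments. This raises the question of how far the approach can go. Once each generator is described perfectly, can further inequalities, or any other efficient technique, guarantee a substantially smaller gap?

Much is known about individual generators. Examples include the minimum-up/-down time polytope (Rajan and Takriti 2005), cross-scenario inequalities (Pan and Guan 2016), dynamic programming formulations (Guan et al. 2018), and formulations with a single type of binary variable (Tian et al. 2026). The limit of this line of work is the bound obtained by convexifying every generator, which is also the bound of generator-wise Lagrangian relaxation. For deterministic problems with a fixed horizon, its gap is independent of the number $G$ of generators (Aubin and Ekeland 1976, Bertsekas et al. 1983). That argument counts coupling constraints, so it weakens as a scenario tree grows. Dentcheva and Römisch (2004) compare decomposition bounds on trees. Sampling arguments give gaps of order $\sqrt G$ in related models (Cassels 1975, Brown and Zhang 2022).

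Less is known about what other methods can achieve. Deterministic UC is strongly NP-hard (Bendotti et al. 2019), but that is compatible with an efficiently attainable error that does not grow with $G$. Dey et al. (2018) study the strength of sparse cuts for stochastic integer programs, and Dey et al. (2026) analyze dual decomposition on random two-stage packing programs. We know of no earlier result showing that the error of every efficient UC algorithm must grow with $G$ at a fixed horizon.

In this paper, we show that it must grow almost as fast as $\sqrt G$. Violations of system-wide constraints are priced linearly, and cost is measured in units of the penalty price times the largest capacity. The contributions are as follows.

1. We prove that it is NP-hard to estimate the optimal cost within $c\sqrt G/\log^4G$. The instances have three periods, one bus, and generators that differ only in convex cost curves with $O(\log G)$ segments. With $O(1/\delta)$ segments, error $G^{1/2-\delta}$ is still NP-hard. Hence, unless $\mathrm P=\mathrm{NP}$, single-generator convex hulls are optimal in the worst case up to logarithmic factors.
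2. Under the exponential time hypothesis (ETH), we show that getting below this threshold requires time $2^{G/\operatorname{polylog}G}$. For bounded ramping and minimum-up/-down times, a simple approximation scheme therefore has a nearly optimal exponent: it convexifies large fleets and solves small ones by dynamic programming.
3. We prove unconditionally that cost-independent linear formulations with gap $G^{1/2-\delta}$ need $2^{G^{\Omega(\delta)}}$ inequalities in the worst case, even with auxiliary variables.
4. We prove unconditionally that branch-and-cut with variable branching can need $2^{\Omega(G/\log^9G)}$ leaves to get below the threshold. This holds even with all valid inequalities that involve up to $cG/\log^9G$ generators or scenarios, a class that contains every family in Huang et al. (2021).

The upper bounds use standard techniques, and we include them to show that the lower bounds are nearly tight. The closest precedent for the lower bounds is Charikar et al. (2011), who amplify many violated equations into a discrepancy of order $\sqrt G$. We borrow that idea. Their constraints may involve arbitrary subsets of the variables, whereas every load balance constraint sums over the same fleet. The new step is to make the load distribution alone select the required subsets, with an inverse-polylogarithmic cost margin.

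Section 2 gives the formulation, and Section 3 gives the upper bounds. Section 4 constructs the three-period instances. Sections 5 and 6 derive the conditional and unconditional lower bounds, respectively, and Section 7 concludes. The longer proofs are in the supplement after the references.

## 2. Mathematical Formulation

We follow the model of Huang et al. (2021). The scenario tree is given explicitly. It has node set $\mathcal V$ with $|\mathcal V|=N$, root $0$, and $T$ periods. Node $i$ has parent $i^-$ and probability $p_i$, so $\sum_ip_i=T$. A scenario is a path from the root to a leaf. The set $\mathcal H_L(i)$ contains $i$ and its descendants fewer than $L$ periods later.

A generator has output limits $0\le\underline C\le\overline C$, ramping limit $V>0$, start-up/shut-down limit $\overline V\ge\underline C$, and minimum-up and -down times $L$ and $\ell$. At node $i$, the binary variables $y_i$ and $u_i$ indicate online status and start-up. The nonnegative variables $r_i$, $w_i^+$, and $w_i^-$ are the output above the minimum and the two regulation reserves. The output is $x_i=r_i+\underline Cy_i$. A *schedule* of the generator satisfies

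$$
\begin{aligned}
&y_i-y_{i^-}\le y_k\ \ (k\in\mathcal H_L(i)),\qquad y_{i^-}-y_i\le1-y_k\ \ (k\in\mathcal H_\ell(i)), &&\text{(1a)}\\
&y_i-y_{i^-}\le u_i\le\min\{y_i,1-y_{i^-}\}, &&\text{(1b)}\\
&w_i^-\le r_i,\qquad r_i+w_i^+\le(\overline C-\underline C)y_i, &&\text{(1c)}\\
&r_i+w_i^+-r_{i^-}\le\overline V+(\underline C+V-\overline V)y_{i^-}-\underline Cy_i, &&\text{(1d)}\\
&r_{i^-}-r_i+w_i^-\le\overline V+(\underline C+V-\overline V)y_i-\underline Cy_{i^-}, &&\text{(1e)}
\end{aligned}
$$

where only (1c) applies at the root. Its operating cost is

$$
F=\sum_{i\in\mathcal V}p_i\Big(\mathrm Uu_i+\mathrm D(y_{i^-}-y_i+u_i)+\mathrm{RU}\,w_i^++\mathrm{RD}\,w_i^-+y_if(x_i)\Big).
$$

The four coefficients are nonnegative, and the first two terms are absent at the root. The cost curve $f$ is nondecreasing, convex, and piecewise linear on $[\underline C,\overline C]$, and the last term is zero when $y_i=0$. A superscript $g\in\{1,\dots,G\}$ identifies the generator.

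Each node has $m$ system-wide constraints: load balance $\sum_gx_i^g=d_i$, two reserve requirements, and one flow limit per transmission line. We write them as $\sum_gX_{ij}^g\in I_{ij}$ for $j=1,\dots,m$. Here $I_{ij}$ is an interval, and $X_{ij}^g$ is one of $x_i^g,w_i^{+g},w_i^{-g}$ times a coefficient in $[-1,1]$.

We price violations linearly and choose units so that $\overline C^g\le1$ and the penalty price is one. The problem is

$$
Z=\min\Big\{\sum_{g=1}^GF^g+\sum_{i\in\mathcal V}p_i\sum_{j=1}^m\operatorname{dist}\Big(\sum_{g=1}^GX_{ij}^g,\ I_{ij}\Big):\ \text{each generator satisfies (1)}\Big\}.\tag{2}
$$

The *hard-constrained model* forbids violations, as in Huang et al. (2021).

A *mixture* gives each generator a finite convex combination of schedules. Its value is obtained by substituting the averaged $F^g$ and $X_{ij}^g$ into (2). Let $Z^{\rm conv}$ be the infimum of these values. This is the bound given by the convex hulls of all the single-generator sets, including their costs.

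All data are rational. We let $H$ be the least integer with $H\ge\max\{L^g,\ell^g,\overline C^g/V^g\}$ for all $g$.

**Remark 1.** The upper bounds below need the penalty. The lower bounds also hold for the hard-constrained model.

## 3. Upper Bounds from Single-Generator Convex Hulls

We first round a mixture to a schedule. The argument combines the basic-solution argument behind the deterministic gap bounds with the variance argument of Cassels (1975).

**Proposition 1.** *Given a mixture of value $z$, one can select in polynomial time one of its schedules for each generator so that the objective in (2) is at most $z+\frac12mT\sqrt{\min\{G,mN\}}$.*

*Proof.* See Supplement EC.1.1. □

To compute a good mixture, we use a finite-state description in the spirit of Guan et al. (2018).

**Proposition 2.** *For rational $\rho\in(0,1]$, each generator has a set of grid schedules with the following properties.*

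*(i) Every schedule can be replaced by a grid schedule without increasing $F^g$ and without changing any $X_{ij}^g$ by more than $\rho$.*

*(ii) Grid schedules correspond to assignments of one of $Q=(2H/\rho)^{O(1)}$ labels to each node, subject only to conditions on the root label and on parent–child pairs. The terms of $F^g$ and the values $X_{ij}^g$ at node $i$ depend only on the labels of $i$ and $i^-$.*

*Proof.* See Supplement EC.1.2. □

**Theorem 1.** *The following hold for Problem (2).*

*(a) $Z^{\rm conv}\le Z\le Z^{\rm conv}+\frac12mT\sqrt{\min\{G,mN\}}$.*

*(b) A solution of value at most $Z^{\rm conv}+mT\big(1+\frac12\sqrt{\min\{G,mN\}}\big)$ can be found in time polynomial in the input size and $H$.*

*(c) For rational $\varepsilon\in(0,1]$, a solution of value at most $Z+\varepsilon mGT$ can be found in time $(2H/\varepsilon)^{O(\varepsilon^{-2})}$ times a polynomial in the input size.*

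*Proof.* Part (a) follows from Proposition 1.

For (b), take $\rho=1/G$. For each generator, put a probability distribution on the allowed root labels and one on the allowed label pairs of each tree edge, and require their marginals to agree at every node. Minimizing the averaged objective is a linear program of polynomial size. Its value is at most $Z^{\rm conv}+mT$ by Proposition 2.

A solution of this program decomposes into polynomially many grid schedules per generator. Choose a root label of positive weight, extend it down the tree through pairs of positive weight, subtract the largest possible multiple of that schedule, and repeat. Each step sets at least one weight to zero. Proposition 1 now gives (b).

For (c), part (b) suffices when $G\ge4/\varepsilon^2$. Otherwise, take $\rho=\varepsilon$ and optimize over grid schedules by dynamic programming on the tree, with the $Q^G$ joint labels as states. The grid increases the optimal value by at most $\varepsilon mGT$. □

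**Remark 2.** A deterministic instance has $N=T$, so its error in (b) is independent of $G$. Part (c) gives relative error $O(\varepsilon)$ on any class of instances with $Z=\Omega(mGT)$.

## 4. Three-Period Instances

Call an instance *basic* if it has three periods, one bus, no reserve requirements or reserve costs, and

$$
(\underline C,\overline C,V,\overline V,L,\ell,\mathrm U,\mathrm D)=(\tfrac12,1,\tfrac14,\tfrac58,1,1,1,0)
$$

for every generator. Its cost curves must also have common breakpoints and slopes in $[\frac12,1]$.

We encode in a basic instance any system of equations

$$
\sum_{g\in E}y^g=\beta_E\quad(E\in\mathcal E),\qquad y\in\{0,1\}^G,\tag{3}
$$

where each $E$ is nonempty and $0\le\beta_E\le|E|$. We assume that $\mathcal E$ is partitioned into $\Gamma$ classes, each consisting of pairwise disjoint sets. Let $z(y)$ be the vector of residuals $\sum_{g\in E}y^g-\beta_E$.

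The commitment at the root will represent $y$. Each second-period node announces a distribution of third-period loads. A generator's expected cost is linear in its cost curve, so the generators worth keeping online form a half-space in the space of curves. The load asks for a prescribed number of generators from that half-space, and the operator loses a fixed margin for each one too many or too few.

### 4.1. Threshold Tests

We need low-dimensional half-spaces that detect every residual vector. Let $q$ be an odd prime, let $q^k>G$, and let $\mathbb F$ be the field with $q^k$ elements. Fix a basis of $\mathbb F$ over its prime field. For $\alpha\in\mathbb F$, let $\psi(\alpha)\in\{0,\dots,q-1\}^{2k}$ be the coordinate vector of $(\alpha,\alpha^2)$. Set $K=2kq$ and $R=qK$. All inner products are taken over the integers.

**Proposition 3.** *For every real vector $z=(z_\alpha)_{\alpha\ne0}$, at least one quarter of the vectors $a\in\{0,\dots,q-1\}^{2k}$ satisfy*

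$$
\sum_{\tau=1}^R\Big|\sum_{\alpha:\ \langle a,\psi(\alpha)\rangle\ge\tau}z_\alpha\Big|\ \ge\ \frac14\|z\|_2.\tag{4}
$$

*Proof.* See Supplement EC.2.1. □

The proof joins two classical devices: the fourth-moment bound for sets with distinct pairwise sums (Rudin 1960), and the expansion of a periodic function in threshold functions, familiar from circuit complexity (e.g., Hajnal et al. 1993).

Within each class, assign distinct nonzero elements $\alpha_E\in\mathbb F$ to the sets $E$. The residuals of one class then form a vector as in Proposition 3, with zeros at unused elements. Call a list $\mathcal A$ of vectors $a$ *good* if, for every class and every $y\in\{0,1\}^G$, at least one eighth of its entries satisfy (4).

The list of all $q^{2k}$ vectors is good. By Hoeffding's inequality and a union bound, a list of $64(G+\Gamma)$ independent uniform vectors fails to be good with probability at most $\Gamma2^Ge^{-2(G+\Gamma)}<1/4$.

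### 4.2. Scenario Tree and Cost Curves

Fix a good list $\mathcal A$ and a number $n_0\in[0,G]$. Set

$$
J=2k\Gamma+1,\qquad h=\frac1{8(J+1)},\qquad\eta=\frac{h^2}4,\qquad\kappa=\frac\eta{2R},\qquad\mu=\frac1{2^{21}\Gamma^3(kq)^4}.
$$

**(Signatures)** Generator $g$ receives a vector $\theta^g\in\{0,\dots,q-1\}^J$ consisting of $\Gamma$ blocks of length $2k$ and a final zero. Block $l$ equals $\psi(\alpha_E)$ if $g$ belongs to a set $E$ of class $l$, and it is zero otherwise.

**(Tests)** A test is a triple $\omega=(l,a,\tau)$, where $l$ is a class, $a$ is an entry of $\mathcal A$, and $\tau\in\{1,\dots,R\}$. Let $A_\omega\in\mathbb Z_+^J$ have $a$ in block $l$, the number $K-\|a\|_1$ in its last coordinate, and zeros elsewhere. Define

$$
S_\omega=\{g:\langle A_\omega,\theta^g\rangle\ge\tau\}.
$$

This is the union of the sets $E$ of class $l$ with $\langle a,\psi(\alpha_E)\rangle\ge\tau$. Let $n_\omega$ be the sum of their right-hand sides $\beta_E$. We write $\mathbb E_\omega$ for the uniform average over tests.

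**(Tree and loads)** Define output levels $b_j=\frac12+(j+1)h$ for $j=-1,0,\dots,J$, so that $b_{-1}=\frac12$ and $b_J=\frac58$. The root has load $n_0b_0$ and one equally likely child for each test. Node $\omega$ has load $n_\omega b_{-1}$ and $K$ equally likely children. For $j=1,\dots,J$, exactly $A_{\omega j}$ of these children have *level* $j$ and load $n_\omega b_j$.

**(Cost curves)** Let $\varphi(b)=(b^2+b_0^2)/2$ and

$$
v^g=\kappa\,\mathbb E_\omega\max\{0,\ \langle A_\omega,\theta^g\rangle-\tau+\tfrac12\}.
$$

Given offsets $e^g$ with $|e^g|\le\mu$, let $f^g$ interpolate the values

$$
f^g(b_{-1})=\varphi(b_{-1}),\qquad f^g(b_0)=\varphi(b_0)+v^g+e^g,
$$

$$
f^g(b_j)=\varphi(b_j)-\kappa K\theta_j^g\quad(1\le j\le J),\qquad f^g(1)=\varphi(1).
$$

Each curve has $2k\Gamma+3$ segments. The offsets are zero except in Theorem 3.

The *canonical schedule* of $g$ produces $b_0$ at the root. If $g\notin S_\omega$, it is offline at $\omega$ and its children. If $g\in S_\omega$, it produces $b_{-1}$ at $\omega$ and $b_j$ at each child of level $j$. It holds no reserve.

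**Proposition 4.** *The instance is basic. There is a number $Z_0$, computable in time polynomial in the instance size and independent of the offsets, with the following properties.*

*(i) Every solution with root commitment $y$ has objective value at least*

$$
Z_0+\sum_ge^gy^g+\mu\|z(y)\|_2.
$$

*(ii) Suppose that $z(y)=0$ and $\sum_gy^g=n_0$. Give each generator with $y^g=1$ its canonical schedule and keep the others offline. This solution meets every load exactly and costs $Z_0+\sum_ge^gy^g$.*

*Proof.* See Supplement EC.2.2. □

## 5. Hardness of Approximation

We use the near-linear PCP theorem of Dinur (2007), combined with the bounded-occurrence reduction of Papadimitriou and Yannakakis (1991), in the following form.

*There are constants $\gamma>0$, $\Lambda$, and $B$ and a polynomial-time algorithm that transforms a 3-CNF formula with $n$ clauses into one with $O(n\log^Bn)$ clauses, in which each variable occurs at most $\Lambda$ times. A satisfiable formula remains satisfiable. If the input is unsatisfiable, every assignment falsifies at least a fraction $\gamma$ of the output clauses.*

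By Impagliazzo et al. (2001), ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

In the *gap problem with gap $\Delta$*, the input is a basic instance and a number $Z_0$. The task is to distinguish the case in which some solution meets all loads exactly at cost $Z_0$ from the case $Z>Z_0+\Delta$. An estimate of $Z$ within $\Delta/2$ decides this problem. So does a solution or a lower bound that is guaranteed to be within $\Delta$ of $Z$.

**Theorem 2.** *There are constants $c,C>0$ such that the following hold.*

*(a) The gap problem with gap $c\sqrt G/\log^4G$ is NP-hard for cost curves with $O(\log G)$ segments.*

*(b) For each $\delta\in(0,\frac12)$, the gap problem with gap $G^{1/2-\delta}$ is NP-hard for cost curves with $O(1/\delta)$ segments.*

*(c) Under randomized reductions, (a) holds for trees with $N=O(G\log^2G)$ nodes.*

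*(d) Under ETH, the problem in (a) cannot be solved in time $2^{G/\log^CG}$ times a polynomial in the input size. Moreover, no scheme attains additive error $\varepsilon mGT$, or relative error $\varepsilon$, on all basic instances in time $2^{\varepsilon^{-2}/\log^C(1/\varepsilon)}$ times such a polynomial.*

*Proof.* Consider an output formula with $M$ clauses. For each of its variables, introduce two binary variables, one per literal, and require their sum to be one. For each clause, introduce two more pairs with sum one, and take one member of each pair as a slack. Require the distinct literals of the clause and its two slacks to sum to three.

This is a system (3) with $G\le10M$. The pair equations form one class. Each clause equation intersects at most $3(\Lambda-1)$ other clause equations, so greedy coloring gives $\Gamma\le3\Lambda$ classes in total.

If the formula is satisfiable, the system has a solution, and exactly $G/2$ of its entries equal one. If it is unsatisfiable, take any $y$ and read a truth assignment from its positive literals. A clause is satisfied whenever its own equation and the pair equations of its variables hold. Thus at least $\gamma M/\Lambda$ equations fail. The residuals are integers, so

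$$
\|z(y)\|_2\ge\sqrt{\gamma G/(10\Lambda)}.
$$

Proposition 4, with $n_0=G/2$ and zero offsets, yields a gap of $\Omega(\sqrt G/(kq)^4)$.

For (a), take $q=3$, the least $k$ with $3^k>G$, and the full list $\mathcal A$. The field can be constructed by exhaustive search, and the whole reduction takes polynomial time.

For (b), take $k=\lceil5/\delta\rceil$ and the least odd prime $q>G^{1/k}$. Then $q=O(G^{1/k})$, so the reduction is polynomial and the gap is $\Omega_\delta(G^{1/2-4/k})$. This exceeds $G^{1/2-\delta}$ for large $G$, which we can ensure by taking disjoint copies of the formula.

For (c), use the random list in the construction for (a). There are $O(G\log G)$ tests, each with $O(\log G)$ children.

For (d), note that $G=O(n\log^Bn)$. A running time of $2^{O(G/\log^{B+1}G)}$ times a polynomial would therefore contradict ETH. Our instances have $m=T=3$, and keeping every generator offline shows that $Z\le2G$. Hence either type of scheme decides the gap problem when $\varepsilon$ is a small constant multiple of $1/(\sqrt G\log^4G)$. For this choice, $\varepsilon^{-2}=O(G\log^8G)$ and $\log(1/\varepsilon)=\Theta(\log G)$. Taking $C=B+9$ completes the proof. □

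**Remark 3.** Parts (a) and (c) show that neither $\sqrt G$ nor $\sqrt N$ in Theorem 1(b) can be improved by more than logarithmic factors, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Basic instances have $H=4$, so part (d) also matches the exponent in Theorem 1(c) up to logarithmic factors.

## 6. Limits of Strong Formulations and Branch-and-Cut

The results in this section concern the hard-constrained model and need no complexity assumption.

### 6.1. Linear Formulations

Fix the physical data, the tree, the loads, and the breakpoints. A *cost-independent linear formulation* consists of a polyhedron, in any dimension, and a point in it for each feasible solution. For each choice of cost curves, it supplies an affine objective that gives the correct cost at all these points. Its *gap* is the largest difference, over the cost curves of basic instances, between the true optimum and the minimum of that objective over the polyhedron.

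The usual formulation with one variable per cost segment has this form. It still does after adding any valid inequalities and auxiliary variables that do not depend on the costs.

**Theorem 3.** *For each $\delta\in(0,\frac12)$ and infinitely many $G$, there are feasible basic constraint data, of size polynomial in $G$, for which every cost-independent linear formulation with gap at most $G^{1/2-\delta}$ has $2^{\Omega(G^{\delta/9})}$ inequalities.*

*Proof.* See Supplement EC.3.1. □

The proof uses the offsets in Proposition 4 to transfer a lower bound of Braun et al. (2015).

### 6.2. Branch-and-Cut

Consider the mixed-integer linear program given by (1), the system-wide constraints, and the usual continuous variables for convex piecewise linear costs. Each variable belongs to one generator and one node. An inequality is *$s$-local* if its variables belong to at most $s$ generators, or to the nodes of at most $s$ scenarios. Every family of inequalities derived by Huang et al. (2021) is $1$-local.

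An *$s$-local branch-and-cut tree* branches on binary variables. In each subproblem, it may add any number of $s$-local inequalities that are valid for all feasible solutions of that subproblem. It *proves a bound* if the linear program at every leaf is infeasible or has at least that value.

**Theorem 4.** *There is a constant $c>0$ with the following property. For every sufficiently large $G$, let $s=\lfloor cG/\log^9G\rfloor$. There is a feasible three-period, single-bus instance with $2G$ generators and size polynomial in $G$ on which every $s$-local branch-and-cut tree proving a bound within $c\sqrt G/\log^4G$ of the optimum has at least $2^s$ leaves.*

*Proof.* See Supplement EC.3.2. □

In this instance, any small set of scenarios can be served almost at the relaxed cost. The loss appears only when one root commitment must serve a large number of them.

## 7. Conclusions

We located the worst-case approximation threshold of multistage stochastic power generation scheduling, with linear violation penalties and general convex piecewise linear costs, at $\sqrt G$ up to logarithmic factors. Single-generator convex hulls reach the threshold, including in the presence of regulation reserves. Getting below it is NP-hard with only three periods, and under ETH it takes time nearly exponential in $G$. Compact linear formulations and local branch-and-cut face corresponding unconditional limits.

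The lower bounds are asymptotic, have very small constants, and use specially designed cost curves. They do not conflict with the small gaps observed on test systems. They also do not cover fleets restricted to linear or quadratic costs, and we have not determined the exact power of the logarithm.

## References

Aubin, J.-P., I. Ekeland. 1976. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* **1**(3) 225–245.

Bendotti, P., P. Fouilhoux, C. Rottner. 2019. On the complexity of the unit commitment problem. *Annals of Operations Research* **274** 119–130.

Bertsekas, D. P., G. S. Lauer, N. R. Sandell, T. A. Posbergh. 1983. Optimal short-term scheduling of large-scale power systems. *IEEE Transactions on Automatic Control* **28**(1) 1–11.

Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* **40**(3) 756–772.

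Brown, D. B., J. Zhang. 2022. Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research* **70**(5) 3015–3033.

Cassels, J. W. S. 1975. Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Mathematical Proceedings of the Cambridge Philosophical Society* **78**(3) 433–436.

Charikar, M., A. Newman, A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*, 1607–1614.

Dentcheva, D., W. Römisch. 2004. Duality gaps in nonconvex stochastic optimization. *Mathematical Programming* **101** 515–535.

Dey, S. S., M. Molinaro, Q. Wang. 2018. Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. *Mathematics of Operations Research* **43**(1) 304–332.

Dey, S. S., M. Molinaro, J. Xu. 2026. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

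Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM* **54**(3), Article 12.

Guan, Y., K. Pan, K. Zhou. 2018. Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions* **50**(8) 735–751.

Hajnal, A., W. Maass, P. Pudlák, M. Szegedy, G. Turán. 1993. Threshold circuits of bounded depth. *Journal of Computer and System Sciences* **46**(2) 129–154.

Huang, J., K. Pan, Y. Guan. 2021. Multistage stochastic power generation scheduling co-optimizing energy and ancillary services. *INFORMS Journal on Computing* **33**(1). doi:10.1287/ijoc.2019.0933.

Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**(4) 512–530.

Pan, K., Y. Guan. 2016. Strong formulations for multistage stochastic self-scheduling unit commitment. *Operations Research* **64**(6) 1482–1498.

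Papadimitriou, C. H., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* **43**(3) 425–440.

Rajan, D., S. Takriti. 2005. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

Rudin, W. 1960. Trigonometric series with gaps. *Journal of Mathematics and Mechanics* **9**(2) 203–227.

Tian, B., K. Pan, C.-L. Li. 2026. A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058.

# Supplement

## EC.1. Proofs for the Upper Bounds

### EC.1.1. Proof for Proposition 1

Fix the $mN$ totals $\sum_gX_{ij}^g$ at their values $\bar X_{ij}$ in the mixture, and minimize the operating cost over the mixture weights. This linear program has $G+mN$ equations. A basic optimal solution has at most $G+mN$ positive weights, so at most $n=\min\{G,mN\}$ generators use more than one schedule.

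Draw one schedule per generator independently according to these weights, and let $\Delta_{ij}=\sum_gX_{ij}^g-\bar X_{ij}$. Each summand lies in an interval of length at most one, so $\mathbb E\Delta_{ij}^2\le n/4$. Distance to an interval is $1$-Lipschitz, and $|\Delta|\le\Delta^2/\sqrt n+\sqrt n/4$. The objective is therefore at most

$$
\Psi=\sum_gF^g+\sum_ip_i\sum_j\Big(\operatorname{dist}(\bar X_{ij},I_{ij})+\frac{\Delta_{ij}^2}{\sqrt n}+\frac{\sqrt n}4\Big),
$$

and $\mathbb E\Psi\le z+mT\sqrt n/2$. Conditional expectations of $\Psi$ can be computed from the means and variances of the individual generators. Fix the generators one at a time, each time choosing a schedule that does not increase the conditional expectation. □

### EC.1.2. Proof for Proposition 2

Let $h'=V/\lceil V/\rho\rceil\le\rho$, and let $[t]$ be the largest multiple of $h'$ not exceeding $t$. A grid schedule is one in which $r_i$, $w_i^+$, and $w_i^-$ are multiples of $h'$.

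Given any schedule, round these three variables down and keep the binary variables. Rounding is monotone, so it preserves (1c) and the start-up and shut-down limits. If $y_i=y_{i^-}=1$, then, because $V$ is a multiple of $h'$,

$$
[r_i]+[w_i^+]\le[r_i+w_i^+]\le[r_{i^-}]+V,\qquad[r_{i^-}]+[w_i^-]\le[r_{i^-}+w_i^-]\le[r_i]+V.
$$

The remaining cases of (1d) and (1e) follow from (1c). The cost does not increase, and each $X_{ij}^g$ changes by at most $\rho$. This proves (i).

For (ii), label node $i$ by $(y_i,r_i,w_i^+,w_i^-)$ and by the number of further periods for which the status is locked. This counter is zero at the root. It becomes $L-1$ at a start-up and $\ell-1$ at a shut-down, and otherwise decreases by one until it reaches zero. The status may change only when the parent's counter is zero. These rules express (1a), and all other constraints involve only a node and its parent. Since $\overline C/h'\le1/\rho+H$, there are at most $2H(H+1/\rho+1)^3$ labels. □

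## EC.2. Proofs for the Three-Period Instances

### EC.2.1. Proof for Proposition 3

Assume $z\ne0$. Put $z_0=-\sum_{\alpha\ne0}z_\alpha$ and $W=\sum_{\alpha\in\mathbb F}z_\alpha^2\ge\|z\|_2^2$. Let $\zeta$ be a primitive complex $q$th root of unity, and for uniform $a$ define

$$
Y(a)=\sum_{\alpha\in\mathbb F}z_\alpha\zeta^{\langle a,\psi(\alpha)\rangle}.
$$

Orthogonality of characters gives $\mathbb E|Y|^2=W$.

A quadruple contributes to $\mathbb E|Y|^4$ only if $\alpha_1+\alpha_2=\alpha_3+\alpha_4$ and $\alpha_1^2+\alpha_2^2=\alpha_3^2+\alpha_4^2$. Since $q$ is odd, these equations imply $\alpha_1\alpha_2=\alpha_3\alpha_4$. The two pairs are then the roots of the same quadratic, so they agree up to order. Hence $\mathbb E|Y|^4\le2W^2$. The Paley–Zygmund inequality gives

$$
\Pr\{|Y|^2\ge W/4\}\ge\frac{(3/4)^2}2>\frac14.
$$

Finally, $\psi(0)=0$ and $0\le\langle a,\psi(\alpha)\rangle\le R$, so telescoping yields

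$$
Y(a)=\sum_{\alpha\ne0}z_\alpha\big(\zeta^{\langle a,\psi(\alpha)\rangle}-1\big)=\sum_{\tau=1}^R(\zeta^\tau-\zeta^{\tau-1})\sum_{\alpha:\ \langle a,\psi(\alpha)\rangle\ge\tau}z_\alpha.
$$

Each coefficient has modulus at most two. The left side of (4) is thus at least $|Y(a)|/2$, which proves the claim. □

### EC.2.2. Proof for Proposition 4

**(Cost curves)** We have $0\le v^g\le\kappa R=\eta/2$, $0\le\kappa K\theta_j^g\le\eta/2$, and $\mu\le\eta/2$. Thus $|f^g-\varphi|\le\eta$ at every breakpoint.

Breakpoints are at least $h$ apart. Consecutive chord slopes of $\varphi$ therefore differ by at least $h$, while the perturbation changes each slope by at most $2\eta/h=h/2$. Hence $f^g$ is convex. Its first slope is at least $\frac12$, and its last is at most $\frac{13}{16}+\frac h2<1$. The instance is basic.

Canonical schedules satisfy (1), since they have no start-ups and $0\le r_i\le\frac18=\overline V-\underline C\le V$.

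Set $\pi_j=(b_j^2-b_0^2)/2$. Then $b_jb-\varphi(b)=\pi_j-(b-b_j)^2/2$. Because $h^2/2=2\eta$, the output $b_j$ maximizes $b_jx-f^g(x)$ over $x\in[\frac12,1]$.

**(Prices)** Let $\bar\pi_\omega=K^{-1}\sum_{j=1}^JA_{\omega j}\pi_j$, and choose any $\sigma_\omega\in[-1,1]$ for each test. Assign price $b_0$ to the root, price $b_j$ to a leaf of level $j$, and price

$$
\lambda_\omega=\tfrac12-2(\pi_{-1}+\bar\pi_\omega)-\kappa(2\tau-1-\sigma_\omega)
$$

to node $\omega=(l,a,\tau)$. We have

$$
h^2=\pi_{-1}+\pi_1\le\pi_{-1}+\bar\pi_\omega\le\tfrac9{128},\qquad0\le\kappa(2\tau-1-\sigma_\omega)\le\eta.
$$

Thus $0<\lambda_\omega\le\frac12$, and all prices $\lambda_i$ lie in $[0,1]$.

Let $Z_0$ be the value of $\sum_ip_i\lambda_id_i$ at $\sigma=0$. Define the profit of generator $g$ as $\Pi^g=\sum_ip_i\lambda_ix_i^g-F^g$. The penalty at node $i$ is at least $\lambda_i(d_i-\sum_gx_i^g)$, so every solution has objective value at least

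$$
\sum_ip_i\lambda_id_i-\sum_g\Pi^g=Z_0+\frac\kappa2\,\mathbb E_\omega[\sigma_\omega n_\omega]-\sum_g\Pi^g.\tag{EC.1}
$$

Equality holds if every load is met exactly.

**(Profits)** To bound $\Pi^g$ from above, ignore the ramping constraints. The largest one-period profit of an online generator is as follows.

- At the root, it is $-v^g-e^g$, attained at $b_0$.
- At node $\omega$, it is $-\bar\pi_\omega-\kappa(\tau-\frac12-\frac12\sigma_\omega)$, attained at $b_{-1}$ because $\lambda_\omega\le\frac12$.
- At a leaf of level $j$, it is $\pi_j+\kappa K\theta_j^g>0$, attained at $b_j$.

Each of these is below $\frac12$. A start-up costs one and is followed by at most two online periods, so keeping the generator offline throughout that subtree is at least as profitable. We may therefore assume that there are no start-ups.

A generator that is offline at the root then earns zero. One that is online at the root either shuts down at $\omega$ and earns nothing further, or stays online and earns, conditionally on $\omega$, at most

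$$
\kappa\big(\langle A_\omega,\theta^g\rangle-\tau+\tfrac12+\tfrac12\sigma_\omega\big).
$$

The inner product is an integer. This expression is therefore nonnegative for $g\in S_\omega$ and nonpositive otherwise. By the definition of $v^g$,

$$
\Pi^g\le y^g\Big(-e^g+\frac\kappa2\,\mathbb E_\omega\big[\sigma_\omega\mathbf 1\{g\in S_\omega\}\big]\Big).\tag{EC.2}
$$

The canonical schedule and the offline schedule both attain equality.

**(Part (i))** Substitute (EC.2) into (EC.1), and let $\sigma_\omega$ be the sign of $n_\omega-\sum_{g\in S_\omega}y^g$. The objective value is at least

$$
Z_0+\sum_ge^gy^g+\frac\kappa2\,\mathbb E_\omega\Big|n_\omega-\sum_{g\in S_\omega}y^g\Big|.
$$

Let $z_l$ be the residual vector of class $l$. Since $\mathcal A$ is good, the last expectation is at least

$$
\frac1\Gamma\sum_{l=1}^\Gamma\frac18\cdot\frac1R\cdot\frac{\|z_l\|_2}4\ \ge\ \frac{\|z(y)\|_2}{32\Gamma R}.
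$$

Using $J+1\le4k\Gamma$ and $R=2kq^2$, we obtain $\kappa/(64\Gamma R)\ge\mu$. This proves (i).

**(Part (ii))** Exactly $n_0$ generators are online at the root, and exactly $n_\omega$ are online at $\omega$ and its children. All loads are met. Equality in (EC.1) and (EC.2), with $\sigma=0$, gives the stated cost. □

## EC.3. Proofs for the Unconditional Lower Bounds

### EC.3.1. Proof for Theorem 3

We use the following case of the theorem of Braun et al. (2015) on extensions of the unique disjointness matrix. *A nonnegative matrix indexed by $a,\xi\in\{0,1\}^n$, whose entry is $2$ when $\langle a,\xi\rangle=0$ and $1$ when $\langle a,\xi\rangle=1$, has nonnegative rank $2^{\Omega(n)}$.*

For $n\ge2$, take binary variables $\xi_i,\bar\xi_i$ and, for $i<j$, four variables $t_{00}^{ij},t_{01}^{ij},t_{10}^{ij},t_{11}^{ij}$. Impose

$$
\xi_i+\bar\xi_i=1,\qquad t_{00}^{ij}+t_{01}^{ij}+\xi_i=1,\qquad t_{00}^{ij}+t_{10}^{ij}+\xi_j=1,\qquad t_{00}^{ij}+t_{01}^{ij}+t_{10}^{ij}+t_{11}^{ij}=1.
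$$

There are $2n^2$ variables and at most $2n^2$ equations. Each $\xi\in\{0,1\}^n$ extends to a unique solution. That solution has $t_{11}^{ij}=\xi_i\xi_j$ and exactly $n+\binom n2$ ones.

For $a\in\{0,1\}^n$, define the affine function

$$
\Phi_a=1-\sum_ia_i\xi_i+2\sum_{i<j}a_ia_jt_{11}^{ij}.
$$

It equals $(1-\langle a,\xi\rangle)^2$ on solutions and is at least $-n$ on all binary vectors.

Take $\nu$ disjoint copies of this system, so that $G=2n^2\nu$. The copies of each equation form a class, giving $\Gamma\le2n^2$. Apply Proposition 4 with $q=3$, the least admissible $k$, the full list, and $n_0=\nu(n+\binom n2)$.

Put $\rho=\mu/(n\sqrt\nu)$. For each $a$, choose offsets such that

$$
\sum_ge^gy^g=\rho\sum_{\text{copies}}(\Phi_a-1).
$$

They satisfy $|e^g|\le2\rho\le\mu$, and only the cost curves depend on $a$.

If $y$ violates an equation in exactly $t$ copies, then $\mu\|z(y)\|_2\ge\mu\sqrt t\ge\rho nt$, whereas $\sum_{\text{copies}}\Phi_a\ge-nt$. The optimum is therefore at least $Z_0-\rho\nu$ for every $a$. The solution from Proposition 4(ii) that uses $\xi$ in every copy costs $Z_0+\rho\nu\big((1-\langle a,\xi\rangle)^2-1\big)$.

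Suppose that a formulation with $M$ inequalities has gap at most $\rho\nu$. For every $a$, its objective is at least $Z_0-2\rho\nu$ on the whole polyhedron. The slack of this inequality at the solution for $\xi$ is

$$
\rho\nu\big((1-\langle a,\xi\rangle)^2+1\big).
$$

By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the $M$ constraint slacks and the constant one. The displayed matrix thus has nonnegative rank at most $M+1$, and so $M=2^{\Omega(n)}$.

Finally, $\rho\nu=\Omega(\sqrt G/(n^8\log^4G))$. Choose $\nu$ so that $G=\Theta(n^{9/\delta})$. Then $\rho\nu\ge G^{1/2-\delta}$ for large $n$. □

### EC.3.2. Proof for Theorem 4

**(Instance)** Apply Section 4 to the equations $y^g=\frac12$, with $\Gamma=1$, $q=3$, the least admissible $k$, the full list, $n_0=G/2$, and zero offsets. Call these $G$ generators *original*. Let $S(i)$ be the set of those whose canonical schedules are online at node $i$, and let $b(i)\le\frac58$ be the output level of that node. Then $d_i=b(i)|S(i)|/2$.

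Raise every load by

$$
\Delta=\big\lceil\sqrt{2(s+1)\ln(4N)}\,\big\rceil.
$$

Add $G$ *balancing* generators with $\underline C=0$, $\overline C=V=\overline V=L=\ell=1$, cost curve $f(x)=x$, and no other costs. For large $G$ we have $s,\Delta\le G/4$. Every load is then at most $9G/16$, so any $G-s$ balancing generators can meet it.

At the prices in EC.2.2, balancing generators earn no positive profit, and the additional load only increases the lower bound. Every binary $y$ has $\|z(y)\|_2=\sqrt G/2$. The optimum $Z^*$ is therefore at least $Z_0+\mu\sqrt G/2$. Since $\mu=\Theta(\log^{-4}G)$ and $\log N=O(\log G)$, a small enough $c$ ensures that, for large $G$,

$$
Z_0+4\Delta<Z^*-c\sqrt G/\log^4G.\tag{EC.3}
$$

**(Random descent)** Give the original generators independent uniform signs $\chi^g$. Sign $+1$ stands for the canonical schedule and sign $-1$ for the offline schedule. Keep the balancing generators online everywhere. These choices determine all binary variables, and hence a path through the branch-and-cut tree.

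*Reveal* $\chi^g$ when the path first branches on a variable whose value depends on it. Let $\mathcal R$ be the set of revealed generators. Every variable of an unrevealed original generator that has been branched on is fixed to zero and is zero in its canonical schedule.

Call a subproblem on the path *balanced* if

$$
\Big|\sum_{g\in\mathcal R\cap S(i)}\chi^g\Big|\le\Delta\qquad\text{for every }i\in\mathcal V.
$$

We show that the linear program of a balanced subproblem has value at most $Z_0+4\Delta$.

**(A fractional point)** Give each revealed generator its chosen schedule. Give each unrevealed original generator the average of its canonical and offline schedules. Let the balancing generators share equally the remaining load

$$
B_i=\Delta-\frac{b(i)}2\sum_{g\in\mathcal R\cap S(i)}\chi^g\ \in\ \Big[\frac{11}{16}\Delta,\ \frac{21}{16}\Delta\Big].
$$

This point satisfies the original linear constraints and the branching decisions. Canonical schedules have zero profit at the prices with $\sigma=0$, so its cost is

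$$
\sum_ip_i\big(\lambda_i(d_i+\Delta-B_i)+B_i\big)\le Z_0+3\cdot\frac{21}{16}\Delta\le Z_0+4\Delta.
$$

It remains to check the $s$-local cuts. For each cut, we find two feasible solutions of the subproblem whose average agrees with the point on the variables of the cut. In both solutions, the revealed generators keep their schedules.

We use the following consequence of the Hoeffding–Azuma inequality. A martingale that starts at zero and has at most $s+1$ increments, each confined to an interval of length two, ends outside $[-\Delta,\Delta]$ with probability at most $1/(2N)$.

1) *The cut involves a set $I$ of at most $s$ generators.* By a union bound, the unrevealed original generators in $I$ have signs $\xi$ whose sum over each $S(i)$ has absolute value at most $\Delta$. Schedule them according to $\xi$ in one solution and according to $-\xi$ in the other. Keep all other unrevealed original generators offline, and leave the balancing generators in $I$ unchanged. The load left at node $i$ is at least $\frac34B_i-\frac5{16}\Delta\ge0$. The balancing generators outside $I$ can supply it.

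2) *The cut involves at most $s$ scenarios.* Select the root, the second-period nodes of these scenarios, and all children of those second-period nodes. At most $s+1$ distinct sets $S(i)$ occur at selected nodes. Consider the vectors with entries in $[-1,1]$, indexed by the unrevealed original generators, that sum to zero on each of these sets. A vertex of this polytope has at most $s+1$ entries strictly between $-1$ and $1$. Unbiased independent rounding of those entries shows that some sign vector $\xi$ has absolute sum at most $\Delta$ on each set.

   At selected nodes, schedule the unrevealed original generators according to $\xi$ in one solution and according to $-\xi$ in the other. Keep them offline at all other nodes, which is feasible because $b_0\le\overline V$. The remaining load is at least $B_i-\frac5{16}\Delta\ge0$ at selected nodes and at least $B_i$ elsewhere. Let the balancing generators share it equally.

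In each case, both solutions respect the branching decisions and have the required average. The point therefore satisfies every $s$-local cut added at this subproblem or its ancestors. By (EC.3), a balanced subproblem cannot be a leaf of a tree that proves the required bound.

**(Counting leaves)** Stop the descent at a leaf or just before the $(s+1)$st revelation, whichever comes first. For each $i$, the revealed signs in $S(i)$ sum to a martingale with at most $s$ increments. By a union bound, the stopping subproblem is balanced with probability at least $\frac12$, and it is then not a leaf.

Thus, with probability at least $\frac12$, the full descent makes at least $s+1$ revelations. Each revelation chooses between two children with equal probability, so any one such leaf is reached with probability at most $2^{-s-1}$. The tree has at least $2^s$ leaves. □
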